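\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1.05in]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Distribution-Free Distinct Counting\\ without an Ideal Hash Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The self-learning bitmap (S-bitmap) estimates the number $n$ of distinct keys in a stream. Its estimate is unbiased, has the same relative root mean square error (RRMSE) $\epsilon$ for every $n$, and has a distribution that depends on the stream only through $n$. These exact statements assume an ideal hash function whose storage is not counted. We ask what they cost when all storage is counted. For a key space of size $N$ and $N^{-1/4}\le\epsilon\le 1/10$, we prove that
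\[
\Theta\big((N/\epsilon^{2})^{1/3}\log N\big)
\]
bits are necessary and sufficient for the three properties together. The lower bound holds for every counter with RRMSE at most $\epsilon$ whose output distribution depends only on $n$. The upper bound improves on the $O(\epsilon^{-1}\sqrt N\log N)$ bits given by earlier techniques. It comes from an adaptive sample that draws its answer with probabilities that are themselves unbiased estimates of polynomials in $n$. By comparison, the first two properties alone can be had in $O(\epsilon^{-2}\log N+\log^2N)$ bits, while reproducing the distribution of S-bitmap itself takes $N$ bits.
\end{abstract}

\section{Introduction}\label{sec:intro}

A distinct counter reads a stream of keys, such as the source addresses seen on a network link, and estimates how many different keys have occurred. The statistical treatment of such a counter starts from a model in which this number, the cardinality $n$, is the only parameter. The identities of the keys, their order and their multiplicities are supposed to have no effect on the distribution of the estimate $\hat n$. This is what allows one to tabulate errors against $n$, to calibrate a counter on simulated keys, and to construct exact tests. It also means that a released estimate discloses nothing about the stream beyond $n$.

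The S-bitmap of \citet{chen2011} takes this approach particularly far. Measure accuracy by the relative root mean square error (RRMSE),
\[
Re(\hat n)=\sqrt{\E(\hat n/n-1)^2}.
\]
Apart from a truncation at the top of its range, S-bitmap satisfies
\begin{equation}\label{eq:moments}
\E\hat n=n\quad\text{and}\quad Re(\hat n)=\epsilon\qquad\text{on every nonempty stream}.
\end{equation}
The second identity is called \emph{scale invariance}. Both are derived from a Markov chain indexed by $n$, so S-bitmap also has the following property, which we call being \emph{distribution-free}:
\begin{equation}\label{eq:free}
\text{any two streams of equal cardinality give the same law of }\hat n.
\end{equation}
The derivation treats hash values as independent uniform variables. The memory comparison in that paper leaves out the seed of the hash function, on the ground that it is small.

For approximate guarantees a small seed is indeed enough \citep{kane2010}. But \eqref{eq:moments} and \eqref{eq:free} are identities, and independent hash values take more space than the set being counted. It is therefore natural to ask how much memory the identities require when the seed is included.

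In this article we answer the question up to a constant factor. Let the keys lie in $[N]=\{1,\dots,N\}$, and put
\[
D=(N/\epsilon^2)^{1/3}.
\]
For $N$ larger than an absolute constant and $N^{-1/4}\le\epsilon\le1/10$, the least memory of a distribution-free counter with RRMSE at most $\epsilon$ is
\begin{equation}\label{eq:main}
m=\Theta(D\log N)\ \text{bits}.
\end{equation}
The counter that attains this bound also satisfies \eqref{eq:moments}. These are Theorems \ref{thm:upper} and \ref{thm:lower}. At fixed $\epsilon$, the best bounds that we can extract from earlier work are $\Omega(\log N)$ and $O(\sqrt N\log N)$. We also show that \eqref{eq:moments} alone is cheap, so the cost in \eqref{eq:main} is due to \eqref{eq:free}.

The cube root arises as follows. A counter with about $d\log N$ bits can count exactly up to about $d$ keys. Beyond that point, \eqref{eq:free} forces its output probabilities to be polynomials in $n$ of degree about $d$. These polynomials are bounded on an interval of length about $N$. At distance $d$ from the end of the interval, they need a window of width $\sqrt{N/d}$ to change appreciably. Accuracy requires $\sqrt{N/d}\lesssim\epsilon d$, that is, $d\gtrsim D$. Most of our work goes into showing that a counter can realize polynomials that reach this limit.

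Section \ref{sec:background} fixes the model and reviews related work. Sections \ref{sec:algorithm} and \ref{sec:estimation} describe the summary statistic and what can be estimated from it. Section \ref{sec:rule} chooses the parameters and proves the upper bound. Section \ref{sec:lower} proves the lower bound and compares \eqref{eq:free} with a weaker and a stronger requirement. We write $\log$ for the logarithm to base 2 and $\ln$ for the natural one. All implied constants are absolute. Table \ref{tb:notation} collects the notation.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
Variable & Meaning\\
\hline
$N$, $n$, $m$ & size of the key space, cardinality, memory in bits\\
$d$, $\delta$ & degree of the polynomials, tolerance of the sampling weights\\
$K$, $k$ & sample capacity, $K/4$\\
$F_\ell$ & keys still eligible after $\ell$ thinning steps\\
$\tau$, $R$ & final number of thinning steps, final sample size\\
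$Z_i$ & unbiased estimate of $\binom ni$\\
$L$ & random linear functional built from $Z_0,\dots,Z_d$\\
$x_v$, $g_v$ & rounding points and rounding polynomials\\
\hline
\end{tabular}
\caption{Main notation.}\label{tb:notation}
\end{table}

\section{Background}\label{sec:background}

\subsection{Overview}

A \emph{counter with $m$ bits} consists of a set of at most $2^m$ states, an initial distribution, a stochastic transition matrix for each key in $[N]$, and a distribution of the real output $\hat n$ for each state. The stream is any fixed finite sequence of keys.

Thus fresh random numbers are free, but any random number that is used again later must be kept in the state. This includes hash seeds. The memory bound must hold on every run. As is usual when memory is measured by the number of states, we do not charge for computing a transition or for fixed tables that depend only on $N$ and $\epsilon$. Such a table cannot serve as an ideal hash function, since the guarantees must also hold for streams chosen with knowledge of it.

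\subsection{Counters with an ideal hash function}

With ideal hashing, \eqref{eq:free} holds by symmetry for any sketch that uses only hash values and ignores repetitions. Examples are Wegman's adaptive sampling \citep{flajolet1990}, order statistics of hash values \citep{baryossef2002,beyer2007}, and S-bitmap. \citet{cohen2014} and \citet{ting2014} showed how to attach an unbiased martingale estimate to such sketches. \citet{pettie2021} studied the resulting trade-off between memory and variance, again with an ideal hash function supplied free of charge.

\subsection{Counters that store their randomness}

\citet{kane2010} attain relative error $\epsilon$ with constant probability in the optimal $O(\epsilon^{-2}+\log N)$ bits, seeds included. \citet{blasiok2018} obtained the optimal dependence on the failure probability. The sampling algorithm of \citet{cvm2022} uses no hash function, and its variant by \citet{knuth2023} is exactly unbiased. These results bound the error uniformly over streams. They do not make its distribution, or its variance, the same for all streams of a given cardinality.

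\subsection{Private approximation and exact sampling}

Property \eqref{eq:free} is the perfect form of the \emph{functional privacy} of \citet{feigenbaum2006}. They gave a private approximation of Hamming distance with roughly square-root communication, treating small and large distances separately. When the output laws need only be indistinguishable, polylogarithmic cost is possible for norms \citep{indyk2006,madeira2009}.

\citet{jayaram2022} study sampling with no error at all in the output law. For streams with deletions they prove a lower bound $\Omega(\min\{N,\log(1/\gamma)\})$ at additive error $\gamma$. For streams without deletions they sample a distinct key in $O(\sqrt N\log N)$ bits, also by separating small and large cardinalities.

This separation gives a distribution-free counter. Let $s=\lceil\sqrt N/\epsilon\rceil$. Store the first $s$ distinct keys, and also watch a uniformly random $s$-subset of $[N]$. If $n<s$ the count is known. Otherwise the number of watched keys that occur is hypergeometric, and rescaling it gives RRMSE at most $\epsilon$. The memory is $O(\epsilon^{-1}\sqrt N\log N)$ bits. We know of no better earlier bound under \eqref{eq:free}.

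\section{Balanced adaptive sampling}\label{sec:algorithm}

Our summary statistic follows Wegman's scheme: keep all observed keys in an eligible set, and halve that set whenever the sample becomes full. We need three additional features. Each halving must have a short description, its inclusion probabilities must be known exactly, and it must never be badly unbalanced. The last feature matters because an exact identity leaves no room to discard an unlikely event.

Let $N\ge2$. Fix an integer $d\ge2$ and a number $0<\delta\le1/4$, and take $M$ and $K$ with
\begin{equation}\label{eq:MK}
M=\lceil4^{d+1}N^3\delta^{-2}\rceil,\qquad K\ge18\ln(16M),\qquad K\text{ a multiple of }4.
\end{equation}
These conditions imply
\begin{equation}\label{eq:Kbig}
K\ge24d\qquad\text{and}\qquad2^{-K}\le\delta.
\end{equation}
A \emph{list} is a sequence of $M$ subsets of $[N]$. For $T\subseteq[N]$, let $\pi(T)$ be the fraction of its members that contain $T$. The list is \emph{accurate} if
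\begin{equation}\label{eq:accurate}
\big|2^{|T|}\pi(T)-1\big|\le\frac{\delta}{2N}\qquad\text{whenever }|T|\le d.
\end{equation}
It \emph{splits} a set $S$ if every member $H$ satisfies
\begin{equation}\label{eq:split}
\Big||H\cap S|-\tfrac12|S|\Big|\le\tfrac16\sqrt{K|S|}.
\end{equation}
An accurate list is an almost $d$-wise independent sample space, as in \citet{naor1993}. We cannot expect one list to split every set, but a small collection of lists does.

\begin{lem}\label{lem:library}
There is a collection of at most $2N+1$ accurate lists such that, for any $S,F\subseteq[N]$, some list in the collection splits both $S$ and $F$.
\end{lem}

The proof is in the appendix. We fix one such collection, in a fixed order, and call it the \emph{library}. Algorithm \ref{alg:update} uses the data to select a list and then draws uniformly from it. Since the draw is not conditioned on anything further, the index of the list determines all of its inclusion probabilities.

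\begin{algorithm}[ht]
\caption{Balanced adaptive sampling (update)}\label{alg:update}
\begin{algorithmic}[1]
\STATE Set $\ell=0$ and $S=\emptyset$. Write $F_\ell=H_1\cap\dots\cap H_\ell$, with $F_0=[N]$.
\FOR{each key $x$ of the stream}
\IF{$x\in F_\ell$}
\STATE $S=S\cup\{x\}$
\ENDIF
\IF{$|S|=K$}
\STATE select the first list of the library that splits both $S$ and $F_\ell$
\STATE draw $H_{\ell+1}$ uniformly from that list
\STATE record the index of the list and the position of $H_{\ell+1}$ in it
\STATE $S=S\cap H_{\ell+1}$ and $\ell=\ell+1$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The state consists of $S$ and the recorded indices. Let $\tau$ and $R$ be the final values of $\ell$ and $|S|$.

\begin{lem}\label{lem:state}
On every run, the final $S$ is the set of keys of the stream that lie in $F_\tau$. We have $\tau=0$ if and only if $n<K$. If $n\ge K$, then
\[
K/3\le R<K\qquad\text{and}\qquad2^\tau\le8N/K.
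\]
The state occupies $O(K\log N)$ bits.
\end{lem}

\begin{proof}
The sets $F_\ell$ decrease, so by induction $S$ is always the set of keys seen so far that lie in $F_\ell$. This gives the first two claims. By \eqref{eq:split}, thinning a sample of size $K$ leaves between $K/3$ and $2K/3$ keys, and the sample only grows between thinnings.

Applying \eqref{eq:split} to $F_\ell$ gives $\sqrt{|F_{\ell+1}|}\le(\sqrt{|F_\ell|}+\sqrt K/6)/\sqrt2$. Therefore
\[
\sqrt{|F_\ell|}\le\sqrt{2^{-\ell}N}+\frac{\sqrt K}{6(\sqrt2-1)}\le\sqrt{2^{-\ell}N}+\frac{\sqrt K}{2}.
\]
The last thinning requires $|F_{\tau-1}|\ge K$. Hence $2^{-(\tau-1)}N\ge K/4$, which is the stated bound. In particular $\tau\le\log N$. Each thinning records one of at most $(2N+1)M$ pairs, which takes $O(K)$ bits by \eqref{eq:MK}. The sample takes $O(K\log N)$ bits.
\end{proof}

\section{Estimation}\label{sec:estimation}

We make no claim that the law of $(\tau,R)$ depends only on $n$. In this section we identify statistics whose \emph{expectations} depend only on $n$, and then find among them some that can serve as probabilities.

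\subsection{A martingale for each set of keys}

Let $\pi_j$ be the function $\pi$ of the list selected at the $j$th thinning. For $0\le i\le d$, define the inverse probability estimate \citep{horvitz1952}
\[
Z_i=\sum_{T\subseteq S,\ |T|=i}\ \prod_{j=1}^{\tau}\frac1{\pi_j(T)}.
\]
It is a function of the final state, and $Z_0=1$.

\begin{thm}\label{thm:martingale}
For every stream and $0\le i\le d$, we have $\E Z_i=\binom ni$. Moreover, on every run,
\begin{equation}\label{eq:Zclose}
(1-\delta)\,2^{i\tau}\binom Ri\le Z_i\le(1+\delta)\,2^{i\tau}\binom Ri.
\end{equation}
\end{thm}

\begin{proof}
Fix a set $T$ of $i$ keys that occur in the stream. For $\ell\le\tau$ put
\[
W_\ell=1\{T\subseteq F_\ell\}\prod_{j=1}^\ell\frac1{\pi_j(T)},
\]
and put $W_\ell=W_\tau$ for $\ell>\tau$. Since the stream is fixed, the first $\ell$ draws determine whether there is another thinning and, if so, which list it uses. Given those draws, the new set contains $T$ with probability $\pi_{\ell+1}(T)>0$. So $W_\ell$ is a martingale. As $\tau$ is bounded, $\E W_\tau=W_0=1$. By Lemma \ref{lem:state}, the sum of $W_\tau$ over all such $T$ is $Z_i$. This proves the first claim.

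By \eqref{eq:accurate} and $\tau\le N$, each term of $Z_i$, divided by $2^{i\tau}$, lies between $(1+\delta/(2N))^{-N}\ge1-\delta$ and $(1-\delta/(2N))^{-N}\le1+\delta$.
\end{proof}

\subsection{Estimation of polynomials}

Put $k=K/4$ and $Y=2^{11}N$. For a polynomial $p(y)=\sum_{i=0}^dp_iy^i$, define
\[
L(p)=\sum_{i=0}^dp_i\,\frac{k^iZ_i}{\binom ki},\qquad\|p\|=\sum_{i=0}^d|p_i|Y^i.
\]
Then $L(1)=1$, and Theorem \ref{thm:martingale} gives
\begin{equation}\label{eq:EL}
\E L(p)=\sum_{i=0}^dp_i\,k^i\binom ni\Big/\binom ki,
\end{equation}
which depends only on $n$. In particular,
\begin{equation}\label{eq:EL12}
\E L(y)=n,\qquad\E L(y^2)=\frac{k}{k-1}\,n(n-1).
\end{equation}
The normalization is borrowed from order statistics. For $n>k$, the right side of \eqref{eq:EL} is the mean of $p(k/U)$, where $U$ is the $(k+1)$th smallest of $n$ ideal hash values. The next lemma shows that on each single run, $L$ is close to an expectation over the interval $[k,Y]$.

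\begin{lem}\label{lem:positive}
If $n\ge K$, then on every run and for every $p$ of degree at most $d$,
\[
L(p)\ge\min_{k\le y\le Y}p(y)-4\delta\|p\|.
\]
\end{lem}

\begin{proof}
Fix the run. We have $R\ge K/3>k$. Let $V$ be the $(k+1)$th smallest of $R$ independent uniform variables on $[0,1]$, and write $\E_*$ for expectation over $V$ alone. The density of $V$ is proportional to $v^k(1-v)^{R-k-1}$. For $0\le i\le d$, the beta integral gives $\E_*V^{-i}=\binom Ri/\binom ki$. Setting $\mu_i=\E_*(k2^\tau/V)^i$, we can rewrite \eqref{eq:Zclose} as
\[
|L(y^i)-\mu_i|\le\delta\mu_i.
\]

Next we truncate. Multiplying the density of $V$ by $v^{-i}$ and normalizing gives the density of the $(k+1-i)$th smallest of $R-i$ uniform variables. By \eqref{eq:Kbig}, $k+1-i\ge K/5$. A union bound therefore gives
\[
\frac{\E_*\big[V^{-i}1\{V<2^{-10}\}\big]}{\E_*V^{-i}}
\le\binom{R-i}{k+1-i}2^{-10(k+1-i)}\le2^K2^{-2K}\le\delta.
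\]
So $y_*=k2^\tau/\max(V,2^{-10})$ satisfies $(1-\delta)\mu_i\le\E_*y_*^i\le\mu_i$. By Lemma \ref{lem:state}, $k2^\tau\le2N$, and hence $k\le y_*\le Y$. It follows that $\mu_i\le2Y^i$ and
\[
|L(y^i)-\E_*y_*^i|\le2\delta\mu_i\le4\delta Y^i.
\]
Thus $|L(p)-\E_*p(y_*)|\le4\delta\|p\|$, and the lemma follows.
\end{proof}

\subsection{Rounding with polynomial probabilities}

We now need a way to round a number $y\in[k,Y]$ at random, with probabilities that are polynomials in $y$. Binomial rounding of degree $d$ has variance of order $(y-k)Y/d$, which leads back to a square-root memory bound. The classical kernels of Jackson \citep[see][]{devore1993} gain another factor of $d$.

\begin{lem}\label{lem:kernel}
There are absolute constants $d_0$ and $C_0$ with the following property. If $d\ge d_0$ and $0<k\le Y/2$, there are real numbers $x_1,\dots,x_Q$ and polynomials $g_1,\dots,g_Q$ of degree at most $d$ such that
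\begin{equation}\label{eq:kernel}
\sum_vg_v(y)=1,\quad\sum_vx_vg_v(y)=y,\quad\sum_vx_v^2g_v(y)=y^2+\alpha(y-k)(Y-y)+\beta.
\end{equation}
Here $\alpha$ and $\beta$ are constants with $|\alpha|\le C_0/d^2$ and $0\le\beta\le C_0Y^2/d^4$. For every $v$,
\begin{equation}\label{eq:margin}
x_v\ge k-\frac{C_0Y}{d^2}\qquad\text{and}\qquad\min_{k\le y\le Y}g_v(y)\ge\frac{\|g_v\|}{3d^415^d}.
\end{equation}
\end{lem}

Explicit formulas and the proof are in the appendix.

\section{Dimensioning rule and analysis}\label{sec:rule}

\subsection{Dimensioning rule}

Given $N\ge2$ and $0<\epsilon\le1/10$, take
\begin{equation}\label{eq:rule}
d=\big\lceil C_1(D+\epsilon^{-2})\big\rceil,\qquad\delta=\frac1{12d^415^d},
\end{equation}
where $C_1\ge d_0$ is a sufficiently large absolute constant. Let $K$ be the least value allowed by \eqref{eq:MK}. Although $\delta$ is exponentially small, only its logarithm enters $K$. So $K=O(d+\log N)$, which is $O(d)$ because $d\ge N^{1/3}$.

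If $K>N$, no thinning ever occurs and only the first case of Algorithm \ref{alg:output} is needed. Otherwise $k\le Y/2$, and Lemma \ref{lem:kernel} applies. With its $\alpha$ and $\beta$, put
\[
a_2=\frac{(1-\alpha)k}{k-1},\qquad a_1=\alpha(Y+k)-a_2,\qquad a_0=\beta-\alpha kY,
\]
and
\[
h(x)=(1+\epsilon^2)\,\frac{x^2-a_1x-a_0}{a_2}.
\]
In Algorithm \ref{alg:output}, the draw of $X$ removes all dependence on the stream other than through $n$. The last line then raises the RRMSE to exactly $\epsilon$.

\begin{algorithm}[ht]
\caption{Distribution-free estimate (output)}\label{alg:output}
\begin{algorithmic}[1]
\STATE Draw an independent fair sign $\xi\in\{-1,1\}$.
\IF{$\tau=0$}
\STATE return $\hat n=(1+\xi\epsilon)R$
\ELSE
\STATE draw $v\in\{1,\dots,Q\}$ with probability $L(g_v)$, and set $X=x_v$
\STATE return $\hat n=X+\xi\sqrt{h(X)-X^2}$
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

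\begin{thm}\label{thm:upper}
Let $N\ge2$ and $0<\epsilon\le1/10$. Under the rule \eqref{eq:rule}, Algorithms \ref{alg:update} and \ref{alg:output} define a distribution-free counter with $O((D+\epsilon^{-2})\log N)$ bits. Its estimate is nonnegative, and on every nonempty stream
\[
\E\hat n=n,\qquad Re(\hat n)=\epsilon.
\]
For $\epsilon\ge N^{-1/4}$ the memory is $O(D\log N)$ bits.
\end{thm}

\begin{proof}
The memory bounds follow from Lemma \ref{lem:state}, from $K=O(d)$, and from the fact that $\epsilon^{-2}\le D$ when $\epsilon\ge N^{-1/4}$. If $n<K$, then $\tau=0$ and $R=n$ on every run, and all claims are immediate. Suppose that $n\ge K$, so that $\tau\ge1$ on every run.

By Lemma \ref{lem:positive}, \eqref{eq:margin} and the choice of $\delta$, each $L(g_v)$ is nonnegative. Their sum is $L(1)=1$. So the draw of $v$ is well defined. Its unconditional probability is $\E L(g_v)$, which by \eqref{eq:EL} depends only on $n$. Since $\hat n$ is a fixed function of $v$ and $\xi$, the counter is distribution-free.

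We next check that the square root is real. Let
\[
\sigma=\frac1k+\frac{Y}{kd^2}.
\]
Since $k\ge d$, the rule \eqref{eq:rule} gives
\[
\sigma\le\frac1d+\frac{2^{11}N}{d^3}\le\Big(\frac1{C_1}+\frac{2^{11}}{C_1^3}\Big)\epsilon^2.
\]
We also have $d^{-2}\le\sigma$, $Y/d^2\le\sigma k$ and $1\le\sigma k$. Lemma \ref{lem:kernel} therefore yields
\[
a_2=1+O(\sigma),\qquad a_1=O(\sigma k),\qquad a_0=O(\sigma k^2),\qquad x_v\ge(1-C_0\sigma)k.
\]
For large $C_1$ we get $x_v\ge k/2$, and then $h(x_v)/x_v^2=(1+\epsilon^2)(1+O(\sigma))$. The implied constants do not depend on $C_1$. Taking $C_1$ large enough places this ratio in $[1,2]$ for every $v$. So $\hat n$ is real and nonnegative.

Finally, apply $\E L$ to the identities \eqref{eq:kernel} and use \eqref{eq:EL12}. This gives
\[
\E X=n,\qquad\E X^2=a_2n^2+a_1n+a_0.
\]
Hence $\E\hat n=\E X=n$ and $\E\hat n^2=\E h(X)=(1+\epsilon^2)n^2$.
\end{proof}

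\noindent\textbf{Remark.} Formula \eqref{eq:EL} with $p=g_v$ is the exact likelihood of $n$ given $v$, for $n\ge K$. In particular, the mean absolute error and the error quantiles, which \citet{chen2011} tabulate against $n$, are functions of $n$ alone for this counter. We do not claim that they are constant in $n$.

\section{Lower bound and comparison}\label{sec:lower}

\subsection{Optimality of the dimensioning rule}

We prove the lower bound in a form that tolerates a small violation of \eqref{eq:free}. The proof combines two known methods. One is the link between matrix rank and polynomials \citep{buhrman2001}. The other is the use of derivative inequalities to bound polynomial degree \citep{ehlich1964,paturi1992}, applied to approximate counting by \citet{nayak1999}. A similar balance produces the cube root in the quantum collision problem \citep{aaronson2004}.

We use the inequalities of Markov and Bernstein \citep[Chapter 4]{devore1993}. If a real polynomial $p$ has degree at most $d$ and $|p|\le B$ on $[s,t]$, then for $s<x<t$,
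\begin{equation}\label{eq:MB}
|p'(x)|\le\frac{2d^2B}{t-s}\qquad\text{and}\qquad|p'(x)|\le\frac{dB}{\sqrt{(x-s)(t-x)}}.
\end{equation}

\begin{thm}\label{thm:lower}
Let $N$ exceed a sufficiently large absolute constant, let $N^{-1/4}\le\epsilon\le1/10$, and let $d$ be any integer with $1\le d\le D/100$. Suppose that a counter with $m$ bits has RRMSE at most $\epsilon$ on every nonempty stream. Suppose also that its output laws on any two streams of equal cardinality are within total variation distance $N^{-3d}$. Then
\[
m\ge\tfrac12\,d\log N.
\]
In particular, a distribution-free counter with RRMSE at most $\epsilon$ has $m\ge\frac12\lfloor D/100\rfloor\log N$.
\end{thm}

\begin{proof}
The range of $\epsilon$ gives $D\le\sqrt N$ and $\epsilon D\ge N^{1/4}$. Put $n_1=\lceil D\rceil$ and $n_2=\lceil(1+5\epsilon)n_1\rceil$, so that $n_2-n_1\le6\epsilon D$. Let $\mathcal A$ be the event $\hat n>(1+2\epsilon)n_1$, and let $f(n)$ be its probability on the stream $1,2,\dots,n$. Since $(1+2\epsilon)n_1\le(1-2\epsilon)n_2$, Chebyshev's inequality gives
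\begin{equation}\label{eq:jump}
f(n_1)\le1/4,\qquad f(n_2)\ge3/4.
\end{equation}
Assume for a contradiction that $2^m<N^{d/2}$.

\emph{Step 1: the $d$th differences of $f$ are small.} Let $b=\lfloor N/(2d)\rfloor$ and $N'=\lfloor N/2\rfloor$. Then $b-1\ge\sqrt N$, so $2^m<(b-1)^d$. Choose disjoint blocks $G_1,\dots,G_d$ of $b$ keys each. Fix $0\le j\le N'$, and fix $j$ keys outside the blocks. For $z,z'\in G_1\times\dots\times G_d$, consider the stream made of these $j$ keys, then $z_1,\dots,z_d$, then $z'_1,\dots,z'_d$. Its cardinality is
\[
n(z,z')=j+d+|\{i:z_i\ne z'_i\}|.
\]
Let $P(z,z')$ be the probability of $\mathcal A$ on this stream. Conditioning on the state reached after $z_d$ shows that the matrix $P$ has rank at most $2^m$.

Let $P_0(z,z')=f(n(z,z'))$. The entries of $P-P_0$ are at most $N^{-3d}$ in absolute value, so its operator norm is at most $b^dN^{-3d}\le N^{-2d}$. Let $E_0$ be the $b\times b$ identity matrix, and let $E_1$ have zeros on the diagonal and ones elsewhere. Then
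\[
P_0=\sum_{e\in\{0,1\}^d}f(j+d+e_1+\dots+e_d)\;E_{e_1}\otimes\dots\otimes E_{e_d}.
\]
On vectors in $\mathbb R^b$ with zero sum, $E_1$ acts as multiplication by $-1$. On the $d$th tensor power of that subspace, $P_0$ therefore acts as multiplication by
\[
\sum_{i=0}^d(-1)^i\binom di f(j+d+i)=(-1)^d\Delta^df(j+d),
\]
where $\Delta$ is the forward difference. This tensor power has dimension $(b-1)^d>2^m$, so it contains a unit vector $w$ with $Pw=0$. Consequently
\begin{equation}\label{eq:diff}
|\Delta^df(j+d)|=\|(P_0-P)w\|_2\le N^{-2d},\qquad0\le j\le N'.
\end{equation}

\emph{Step 2: $f$ is close to a bounded polynomial.} Let $p$ be the polynomial of degree less than $d$ that agrees with $f$ at $d,\dots,2d-1$. The differences of $f-p$ of orders $0,\dots,d-1$ vanish at $d$. Summing \eqref{eq:diff} $d$ times gives
\begin{equation}\label{eq:near}
|f(d+j)-p(d+j)|\le\binom jd N^{-2d}\le\frac1N,\qquad0\le j\le N'.
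\end{equation}
Let $B$ be the maximum of $|p-1/2|$ on the real interval $[d,d+N']$. Each point of the interval is within $1/2$ of one of its integers, and $0\le f\le1$. The first inequality in \eqref{eq:MB} gives
\[
B\le\frac12+\frac1N+\frac{d^2B}{N'}.
\]
Since $d^2\le N/10^4$, it follows that $B\le1$.

\emph{Step 3: the polynomial cannot rise fast enough.} For $n_1\le x\le n_2$ we have $x-d\ge0.99D$ and $d+N'-x\ge0.4N$. The second inequality in \eqref{eq:MB} and the relation $D^3=N/\epsilon^2$ give
\[
p(n_2)-p(n_1)\le6\epsilon D\cdot\frac{d}{0.6\sqrt{DN}}=\frac{10d}{D}\le\frac1{10}.
\]
But \eqref{eq:jump} and \eqref{eq:near} give $p(n_2)-p(n_1)\ge1/2-2/N$, a contradiction.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together prove \eqref{eq:main}.

\medskip
\noindent\textbf{Remark.} The lower bound does not assume unbiasedness, nor that repeated keys leave the state unchanged. Its streams have length at most $N$, and no key occurs more than twice. For $N^{-1/2}\le\epsilon<N^{-1/4}$, Theorem \ref{thm:upper} uses $O(\epsilon^{-2}\log N)$ bits, while every counter needs $\Omega(\epsilon^{-2})$ \citep{woodruff2004}. In that range \eqref{eq:free} costs at most a logarithmic factor.

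\subsection{Comparison with other exact requirements}

We first show that unbiasedness and scale invariance, without \eqref{eq:free}, need little memory.

\begin{thm}\label{thm:two}
For $N\ge2$ and $0<\epsilon\le1/10$, some counter with $O(\epsilon^{-2}\log N+\log^2N)$ bits satisfies \eqref{eq:moments}.
\end{thm}

\begin{proof}
Run Algorithm \ref{alg:update} with $d=2$, $\delta=\epsilon^2/16$, and the least $K\ge3/\delta$ allowed by \eqref{eq:MK}. Then $K=O(\epsilon^{-2}+\log N)$. Put $Z=(1+\epsilon^2)(2Z_2+Z_1)$. By Theorem \ref{thm:martingale}, $\E Z_1=n$ and $\E Z=(1+\epsilon^2)n^2$.

If $\tau=0$, then $Z=(1+\epsilon^2)Z_1^2$. Otherwise $1/R\le\delta$, and \eqref{eq:Zclose} gives
\[
\frac{Z_1^2}{2Z_2}\le\frac{(1+\delta)^2}{(1-\delta)(1-1/R)}\le(1-\delta)^{-4}\le1+\epsilon^2.
\]
So $Z\ge Z_1^2$ on every run. With an independent fair sign $\xi$, the estimate $\hat n=Z_1+\xi\sqrt{Z-Z_1^2}$ has the required moments.
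\end{proof}

In the other direction, one might ask for the particular law of S-bitmap. Under its dimensioning rule, a new key leaves an empty bitmap empty with probability $\lambda=\epsilon^2/(1+\epsilon^2)$. Its estimate is therefore zero with probability $\lambda^n$. This one probability already costs as much as storing the whole set.

\begin{thm}\label{thm:sbitmap}
Let $0<\lambda<1$. If a counter with $m$ bits has $\Prob(\hat n=0)=\lambda^n$ on every stream, then $m\ge N$.
\end{thm}

\begin{proof}
For $A,A'\subseteq[N]$, feed the counter the keys of $A$ and then those of $A'$. As before, the matrix of probabilities $\lambda^{|A\cup A'|}$ has rank at most $2^m$. It is the $N$th tensor power of $\left(\begin{smallmatrix}1&\lambda\\ \lambda&\lambda\end{smallmatrix}\right)$, which is invertible. So its rank is $2^N$.
\end{proof}

Table \ref{tb:compare} summarizes the results. It shows that the freedom to design the output law is essential in Theorem \ref{thm:upper}.

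\begin{table}[ht]
\centering
\begin{tabular}{|l|c|l|}
\hline
Requirement & Memory in bits & Source\\
\hline
Error $\epsilon$ with probability $2/3$ & $\Theta(\epsilon^{-2}+\log N)$ & \citet{kane2010}\\
Unbiased and scale-invariant & $O(\epsilon^{-2}\log N+\log^2N)$ & Theorem \ref{thm:two}\\
Distribution-free, RRMSE $\le\epsilon$ & $\Theta((N/\epsilon^2)^{1/3}\log N)$ & Theorems \ref{thm:upper}, \ref{thm:lower}\\
The law of S-bitmap & $N$ & Theorem \ref{thm:sbitmap}\\
\hline
\end{tabular}
\caption{Memory with seeds included, for $N^{-1/4}\le\epsilon\le1/10$.}\label{tb:compare}
\end{table}

\section{Conclusion}

With an ideal hash function, it costs nothing to make cardinality the only parameter of a distinct counter. When all randomness that is reused must be stored, the same property costs $\Theta((N/\epsilon^2)^{1/3}\log N)$ bits for $N^{-1/4}\le\epsilon\le1/10$. Exact unbiasedness and scale invariance can be included at that cost.

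The result concerns memory only. Our library is obtained by the probabilistic method and the constants are large, so an efficient implementation remains open. We have also used one parameter $N$ for the size of the key space and the largest cardinality. If the key space is larger and $n\le N$ is promised, the lower bound still applies, but our upper bound then depends on the size of the key space. We do not know whether the promise can be exploited.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:library}}

Form a list from $M$ independent uniformly random subsets of $[N]$. For $|T|\le d$, Hoeffding's inequality and \eqref{eq:MK} give
\[
\Prob\Big(|\pi(T)-2^{-|T|}|>\frac{2^{-d}\delta}{2N}\Big)\le2\exp\Big(-\frac{2M\delta^2}{4^{d+1}N^2}\Big)\le2e^{-2N}.
\]
So the list fails to be accurate with probability at most $2^{N+1}e^{-2N}\le1/4$.

Every list splits the empty set. For a fixed nonempty $S$, the same inequality shows that one member violates \eqref{eq:split} with probability at most $2e^{-K/18}\le1/(8M)$. So the list fails to split $S$ with probability at most $1/8$. For a fixed pair $(S,F)$, the list is therefore accurate and splits both sets with probability at least $1/2$.

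Now draw $2N+1$ lists independently. There are $4^N$ pairs, so the probability that some pair has no such list is at most $4^N2^{-(2N+1)}=1/2$. Fix an outcome in which every pair has one, and discard the lists that are not accurate. \qed

\subsection*{Proof of Lemma \ref{lem:kernel}}

Let $r=\lfloor d/3\rfloor$. The function $(\sin(rt/2)/\sin(t/2))^6$ is an even nonnegative trigonometric polynomial of degree $3(r-1)\le d$. It is at least $(2r/\pi)^6$ for $|t|\le\pi/r$, and at most $\min(r,\pi/|t|)^6$ on $[-\pi,\pi]$. So its integral over $[-\pi,\pi]$ is at least a constant times $r^5$, and its integral against $t^4$ is $O(r)$. Let $J_0$ be this function scaled to have average one, and put
\[
J(t)=(1-d^{-4})J_0(t)+d^{-4}=1+2\sum_{j=1}^d\rho_j\cos jt.
\]
If $\omega$ has density $J/(2\pi)$ on $[-\pi,\pi]$, then $\rho_j=\E\cos j\omega$ and $\E\omega^4=O(d^{-4})$. Hence $|\rho_j|\le1$ and $\E\omega^2=O(d^{-2})$. Using $1-\cos t\le t^2/2$, we get
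\begin{equation}\label{eq:rho}
1-\rho_1=O(d^{-2}),\qquad1-\rho_2=O(d^{-2}),\qquad\mathrm{var}(\cos\omega)=O(d^{-4}).
\end{equation}
Choose $d_0\ge3$ so that $\rho_1\ge1/2$ for all $d\ge d_0$.

Let $Q=d+3$ and $\theta_v=2\pi v/Q$. Let $u=(Y+k-2y)/(Y-k)$, which maps $[k,Y]$ onto $[-1,1]$. With $\mathsf T_j$ the $j$th Chebyshev polynomial, define
\[
g_v(y)=\frac1Q\Big(1+2\sum_{j=1}^d\rho_j\cos(j\theta_v)\,\mathsf T_j(u)\Big),\qquad
x_v=\frac{Y+k}2-\frac{Y-k}{2\rho_1}\cos\theta_v.
\]
Since $Q>d+2$, orthogonality of the cosines on the points $\theta_v$ gives
\[
\sum_vg_v=1,\qquad\sum_vg_v\cos\theta_v=\rho_1u,\qquad\sum_vg_v\cos2\theta_v=\rho_2(2u^2-1).
\]
The first two identities in \eqref{eq:kernel} follow. For the third, use $\mathrm{var}(\cos\omega)=(1+\rho_2)/2-\rho_1^2$ to write
\begin{align*}
\sum_vx_v^2g_v-y^2
&=\frac{(Y-k)^2}{4}\Big(\frac{1+\rho_2(2u^2-1)}{2\rho_1^2}-u^2\Big)\\
&=\frac{(Y-k)^2}{4}\Big(\Big(1-\frac{\rho_2}{\rho_1^2}\Big)(1-u^2)+\frac{\mathrm{var}(\cos\omega)}{\rho_1^2}\Big).
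\end{align*}
As $(Y-k)^2(1-u^2)/4=(y-k)(Y-y)$, the third identity holds with
\[
\alpha=1-\frac{\rho_2}{\rho_1^2},\qquad\beta=\frac{(Y-k)^2\,\mathrm{var}(\cos\omega)}{4\rho_1^2}.
\]
Also $x_v\ge k-(Y-k)(\rho_1^{-1}-1)/2$. The bounds on $\alpha$, $\beta$ and $x_v$ now follow from \eqref{eq:rho}.

It remains to prove the second inequality in \eqref{eq:margin}. For $y\in[k,Y]$, write $u=\cos\theta$. Then
\[
g_v(y)=\frac{J(\theta_v-\theta)+J(\theta_v+\theta)}{2Q}\ge\frac1{Qd^4}.
\]
The norm $\|\cdot\|$ is submultiplicative, and $\|u\|=(3Y+k)/(Y-k)\le7$. The recurrence $\mathsf T_{j+1}=2u\mathsf T_j-\mathsf T_{j-1}$ gives $\|\mathsf T_j(u)\|\le15^j$ by induction. Hence $\|g_v\|\le3\cdot15^d/Q$, which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Aaronson and Shi(2004)]{aaronson2004}
Aaronson, S. and Shi, Y. (2004). Quantum lower bounds for the collision and the element distinctness problems. \emph{Journal of the ACM}, 51, 595--605.

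\bibitem[Bar-Yossef et~al.(2002)]{baryossef2002}
Bar-Yossef, Z., Jayram, T.~S., Kumar, R., Sivakumar, D. and Trevisan, L. (2002). Counting distinct elements in a data stream. In \emph{RANDOM}.

\bibitem[Beyer et~al.(2007)]{beyer2007}
Beyer, K., Haas, P.~J., Reinwald, B., Sismanis, Y. and Gemulla, R. (2007). On synopses for distinct-value estimation under multiset operations. In \emph{SIGMOD}.

\bibitem[B{\l}asiok(2018)]{blasiok2018}
B{\l}asiok, J. (2018). Optimal streaming and tracking distinct elements with high probability. In \emph{SODA}. arXiv:1804.01642.

\bibitem[Buhrman and de~Wolf(2001)]{buhrman2001}
Buhrman, H. and de Wolf, R. (2001). Communication complexity lower bounds by polynomials. In \emph{IEEE Conference on Computational Complexity}.

\bibitem[Chakraborty et~al.(2022)]{cvm2022}
Chakraborty, S., Vinodchandran, N.~V. and Meel, K.~S. (2022). Distinct elements in streams: an algorithm for the (text) book. In \emph{ESA}. arXiv:2301.10191.

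\bibitem[Chen et~al.(2011)]{chen2011}
Chen, A., Cao, J., Shepp, L. and Nguyen, T. (2011). Distinct counting with a self-learning bitmap. \emph{Journal of the American Statistical Association}, 106, 879--890. arXiv:1107.1697.

\bibitem[Cohen(2014)]{cohen2014}
Cohen, E. (2014). All-distances sketches, revisited: HIP estimators for massive graphs analysis. In \emph{PODS}.

\bibitem[DeVore and Lorentz(1993)]{devore1993}
DeVore, R.~A. and Lorentz, G.~G. (1993). \emph{Constructive Approximation}. Springer.

\bibitem[Ehlich and Zeller(1964)]{ehlich1964}
Ehlich, H. and Zeller, K. (1964). Schwankung von Polynomen zwischen Gitterpunkten. \emph{Mathematische Zeitschrift}, 86, 41--44.

\bibitem[Feigenbaum et~al.(2006)]{feigenbaum2006}
Feigenbaum, J., Ishai, Y., Malkin, T., Nissim, K., Strauss, M.~J. and Wright, R.~N. (2006). Secure multiparty computation of approximations. \emph{ACM Transactions on Algorithms}, 2, 435--472.

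\bibitem[Flajolet(1990)]{flajolet1990}
Flajolet, P. (1990). On adaptive sampling. \emph{Computing}, 43, 391--400.

\bibitem[Horvitz and Thompson(1952)]{horvitz1952}
Horvitz, D.~G. and Thompson, D.~J. (1952). A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47, 663--685.

\bibitem[Indyk and Woodruff(2006)]{indyk2006}
Indyk, P. and Woodruff, D. (2006). Polylogarithmic private approximations and efficient matching. In \emph{TCC}.

\bibitem[Jayaram et~al.(2022)]{jayaram2022}
Jayaram, R., Woodruff, D.~P. and Zhou, S. (2022). Truly perfect samplers for data streams and sliding windows. In \emph{PODS}. arXiv:2108.12017.

\bibitem[Kane et~al.(2010)]{kane2010}
Kane, D.~M., Nelson, J. and Woodruff, D.~P. (2010). An optimal algorithm for the distinct elements problem. In \emph{PODS}.

\bibitem[Knuth(2023)]{knuth2023}
Knuth, D.~E. (2023). The CVM algorithm for estimating distinct elements in streams. Note, Stanford University.

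\bibitem[Madeira and Muthukrishnan(2009)]{madeira2009}
Madeira, A. and Muthukrishnan, S. (2009). Functionally private approximations of negligibly-biased estimators. In \emph{FSTTCS}, 323--334.

\bibitem[Naor and Naor(1993)]{naor1993}
Naor, J. and Naor, M. (1993). Small-bias probability spaces: efficient constructions and applications. \emph{SIAM Journal on Computing}, 22, 838--856.

\bibitem[Nayak and Wu(1999)]{nayak1999}
Nayak, A. and Wu, F. (1999). The quantum query complexity of approximating the median and related statistics. In \emph{STOC}.

\bibitem[Paturi(1992)]{paturi1992}
Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. In \emph{STOC}.

\bibitem[Pettie et~al.(2021)]{pettie2021}
Pettie, S., Wang, D. and Yin, L. (2021). Non-mergeable sketching for cardinality estimation. In \emph{ICALP}. arXiv:2008.08739.

\bibitem[Ting(2014)]{ting2014}
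Ting, D. (2014). Streamed approximate counting of distinct elements: beating optimal batch methods. In \emph{KDD}.

\bibitem[Woodruff(2004)]{woodruff2004}
Woodruff, D. (2004). Optimal space lower bounds for all frequency moments. In \emph{SODA}.

\end{thebibliography}

\end{document}
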